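# Online Quantum State Classification: A Fourth-Root Law for the Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classification of quantum states that arrive one at a time. The learner must measure each state to predict its label, and only then sees the label. With classical data, if some concept in a finite class $\mathcal C$ is always correct, the halving algorithm errs at most $\log_2|\mathcal C|$ times. We prove that this has no quantum counterpart. There is a class of $\mathrm{poly}(T)$ measurements on $O(\log T)$ qubits that forces $\Omega(T^{1/4})$ mistakes in $T$ rounds of noiseless i.i.d. data, even with unlimited quantum memory. We also prove that $1/4$ is the right exponent. More generally, if the best concept has total loss at most $L$, then the worst-case regret is $(T(L+1))^{1/4}$, up to factors polylogarithmic in $T$ and $|\mathcal C|$ and independent of the dimension. One spare copy of each state restores the classical rate $\sqrt{L+1}$. The gap between the two rates is therefore the price of no-cloning.

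## 1. Introduction

Heidari and Szpankowski [HS21], following [HPS21], study the quantum PAC (QPAC) model. Its samples are quantum states with classical labels, and its concepts are two-outcome measurements. They single out two obstacles that classical learners do not face: the concepts may be incompatible, and a sample cannot be copied before it is measured.

For finite classes and batch learning, these obstacles have turned out to be mild. Collective measurements find a nearly optimal concept from $\mathrm{polylog}|\mathcal C|$ samples [BO21, COPW26]. A batch learner, however, never has to classify its own training samples. A device that learns while it operates must use each state both for a prediction and for training.

To model this, we describe a sample by a *labeled state* $\tau=(A_+,A_-)$, where $A_y=p_y\rho_y$. The label $y\in\{+,-\}$ has probability $p_y$, and $\rho_y$ is the state given $y$. A concept is a Hermitian operator $G$ with $\|G\|\le1$, representing the measurement $\{(I\pm G)/2\}$. As in [HS21], its error probability is
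$$\ell_\tau(G)=\tfrac12-\tfrac12\operatorname{tr}\{G(A_+-A_-)\}.$$

**Definition 1.1 (Online classification).** *In each round $t\le T$, an adversary chooses a labeled state $\tau_t$ as a function of the earlier labels and predictions. The learner receives the quantum part of one sample of $\tau_t$. It applies any quantum operation to this sample and its own quantum memory, announces a prediction $\hat y_t$, and then receives the label $y_t$. Its regret is*
$$\mathbb E\Big[\sum_t\mathbb 1\{\hat y_t\ne y_t\}-\min_{G\in\mathcal C}\sum_t\ell_{\tau_t}(G)\Big].$$
*We write $R_{\mathcal C}(T,L)$ for the minimax regret against adversaries that always satisfy $\min_{G\in\mathcal C}\sum_t\ell_{\tau_t}(G)\le L$.*

Thus $R_{\mathcal C}(T,0)$ is the optimal expected number of mistakes on noiseless data. For classical data, the regret is $O(\sqrt{L\log|\mathcal C|}+\log|\mathcal C|)$ for every $T$ [Lit88, CFH+97]. This suggests a quantitative form of the concern raised in [HS21]:

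- *How many additional mistakes does a learner make because it cannot copy its samples?*

### 1.1 Overview of the Main Results

We answer this question at every noise level, up to logarithmic factors.

**Theorem 3.1 (Abbreviated).** *For every $0\le L\le T$, some class of $O(T^3)$ projective measurements on $O(\log T)$ qubits has $R_{\mathcal C}(T,L)=\Omega\big((T(L+1))^{1/4}\big)$, even on i.i.d. samples.*

**Theorem 3.7 (Abbreviated).** *Every finite class, in every finite dimension, has $R_{\mathcal C}(T,L)=O\big((T(L+1))^{1/4}\log^9(T|\mathcal C|)\big)$.*

Omitting logarithms, the worst-case rates are as follows.

| Data in each round | $L=0$ | $1\le L\le T$ |
|---|---|---|
| Classical sample | $1$ | $\sqrt L$ |
| One copy of a quantum state | $T^{1/4}$ | $(TL)^{1/4}$ |
| Two copies (Corollary 3.8) | $1$ | $\sqrt L$ |

No-cloning is therefore nearly free when the best concept has a constant error rate. It costs a power of $T$ when the best concept is perfect.

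**Why mistakes can be uninformative:** A classical mistake by the majority vote eliminates half of the remaining concepts. In our construction, a typical mistake collapses the sample to a state that is the same for all concepts. A learner can preserve the missing information only by making additional mistakes.

**Why the loss is limited:** The upper bound rests on a new information–disturbance inequality (Lemma 3.3). It constructs a prediction whose errors are paid for by the information left in the post-measurement state.

**Open problem:** Our learner knows $T$ and $L$ and is obtained through minimax arguments, so it is not computationally efficient. Efficient learners and the optimal logarithmic factors remain open.

### 1.2 Related Works

Batch learning of measurement classes is studied in [HPS21, HS21, MP23, HS24, DM26]. In online learning of quantum states [ACH+18], the learner receives classical descriptions of measurements, so there is no sample to disturb. The online model of [MT23] concerns classical functions presented through quantum examples. The closest models are quantum bandits [LHT22] and state learning with low regret [LTT24], where the chosen measurement determines both the loss and the information gained. They involve one fixed state and have no labels. We know of no earlier polynomial mistake bound of the kind in Theorem 3.1.

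Several of our tools come from earlier work.

- Repeating the pretty-good measurement under updated posteriors, and then applying minimax, is due to Jeronimo, Huang and Liu [JHL26] in shadow tomography; see also [GPS+26]. Appendix C adapts it to dependent streams.
- Definition 3.2 is modeled on the decision–estimation coefficient [FKQR21]. The duality step in Section 4.2 follows the approach of [LG21].
- Lemma 3.4 uses the averaging idea of Thompson sampling [RV16].
- The progress measure in the lower bound is in the style of the quantum adversary method [Amb02].

## 2. Preliminaries

**Notations:** Samples are finite-dimensional, and $T\ge2$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. The letter $C$ denotes absolute constants. We identify $\tau$ with $A_+\oplus A_-$.

### 2.1 Instruments

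The *Helstrom error* $e(\tau)$ is the minimum of $\ell_\tau(G)$ over all measurements $G$. A projective measurement attains it.

An *instrument* $\Lambda$ is a finite family of operators $K_\omega$ with $\sum_\omega K_\omega^\dagger K_\omega=I$, together with a prediction $\hat y(\omega)$ for each outcome. Its error probability is $\ell_\tau(\Lambda)$. Once the label is revealed, the learner holds
$$\Lambda\tau=\bigoplus_{y,\omega}K_\omega A_yK_\omega^\dagger .$$
A random choice among instruments, with the choice included in $\omega$, is again an instrument.

### 2.2 Review of the Bures Distance

An *amplitude* of $A\ge0$ is a square matrix $X$ with $XX^\dagger=A$. If $X,\bar X$ are amplitudes of $A,\bar A$, the squared Bures distance is
$$B(A,\bar A)=\operatorname{tr}A+\operatorname{tr}\bar A-2\|X^\dagger\bar X\|_1 .$$
It does not depend on the amplitudes, and it is homogeneous and additive over direct sums. For Hermitian $O$, define
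$$J(O;A,\bar A)=\operatorname{tr}O(A-\bar A)-\operatorname{tr}O^2(A+\bar A).$$

**Proposition 2.1.** *Write $B=B(A,\bar A)$.*

*(a) For every square $K$ and fixed $\bar X$, $B(KAK^\dagger,K\bar AK^\dagger)=\min_X\|K(X-\bar X)\|_2^2$, where $X$ ranges over amplitudes of $A$.*

*(b) If $0\le E\le I$, then $|\sqrt{\operatorname{tr}EA}-\sqrt{\operatorname{tr}E\bar A}|\le\sqrt B$.*

*(c) For $g>0$, $\operatorname{tr}O(A-\bar A)\le g^{-1}\operatorname{tr}O^2\bar A+(g+\|O\|)B$.*

*(d) Some $O$ with $\|O\|\le1$ has $J(O;A,\bar A)\ge B/4$. It can be chosen block diagonal if $A$ and $\bar A$ are.*

*(e) For all $X,Y$, some projection $\Pi$ satisfies $\|(I-\Pi)X\|_2^2+\|\Pi Y\|_2^2\le\|X^\dagger Y\|_1$.*

**Proof.** Part (a) is Uhlmann's theorem [Uhl76]. Parts (b) and (c) follow by writing $X=\bar X+(X-\bar X)$ for an optimal $X$.

For (d), some basis measurement has outcome weights $p,q$ with $\sum_k(\sqrt{p_k}-\sqrt{q_k})^2=B$ [FC95]. Give $O$ the eigenvalues $(p_k-q_k)/(2(p_k+q_k))$ in this basis. Then $J=\sum_k(p_k-q_k)^2/(4(p_k+q_k))\ge B/4$.

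Part (e) follows from Helstrom's formula and the inequality $\|\sqrt A-\sqrt{\bar A}\|_2^2\le\|A-\bar A\|_1$ [PS70]. ■

For any two labeled states, (b) gives
$$\ell_\tau(\Lambda)\le2\ell_{\bar\tau}(\Lambda)+2B(\Lambda\tau,\Lambda\bar\tau),\qquad \sqrt{e(\bar\tau)}\le\sqrt{e(\tau)}+\sqrt{B(\tau,\bar\tau)}.\tag{1}$$

## 3. Main Results

Section 3.1 gives the lower bound. Section 3.2 treats a single prediction, and Section 3.3 builds a learner from it.

### 3.1 There Is No Quantum Halving Algorithm

**Theorem 3.1.** *There is $c>0$ with the following property. For every $T$ and $0\le L\le T$, there is a class $\mathcal C$ of $O(T^3)$ projective measurements on $O(\log T)$ qubits such that every learner has regret at least $c(T(L+1))^{1/4}$ on some constant sequence $\tau_t=\tau$ with $T\min_{G\in\mathcal C}\ell_\tau(G)\le L$.*

The proof is in Section 4.1. For $L=0$ it gives $|\mathcal C|=O(T^{9/4})$, and hence $\Omega(|\mathcal C|^{1/9})$ mistakes.

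Here is the intuition for $L=0$. In $\mathbb C^{r+1}$, the concept assigns the label $-$ to a hidden vector proportional to $|0\rangle\pm r^{-1}|i\rangle$, and $+$ to its orthogonal complement. Negative samples have frequency about $r^{-2}$. Testing for $|0\rangle$ errs about once in $r^3$ rounds, and all but a $1/r$ fraction of these mistakes leave the useless state $|0\rangle$. The learner therefore makes about $r$ mistakes in $r^4$ rounds before it learns anything.

A learner with quantum memory could try to accumulate weak interactions coherently over many rounds. We prevent this by hashing the concept to a fresh hidden vector in each round.

### 3.2 Predicting Without Destroying the Sample

Think of $\bar\tau$ as the learner's forecast of the next labeled state. We want an instrument that predicts well unless its output shows that the forecast was wrong.

**Definition 3.2.** *A triple $(\alpha,\beta,\gamma)$ of positive numbers is admissible if, for every labeled state $\bar\tau$ and every finitely supported random labeled state $\tau$ on the same space, some instrument satisfies*
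$$\mathbb E\,\ell_\tau(\Lambda)\le(1+\beta)\,\mathbb E\,e(\tau)+\alpha+\gamma\,\mathbb E\,B(\Lambda\tau,\Lambda\bar\tau).$$

The next two lemmas are proved in Appendices A and B. Both give $\alpha\beta\gamma^2\approx1$, which is the source of the fourth root.

**Lemma 3.3 (Low noise).** *Let $1\le\beta\le\gamma$. For every $\bar\tau$ there is an instrument $\Lambda$ such that, for all $\tau$,*
$$\ell_\tau(\Lambda)\le C\Big(\frac1{\beta\gamma^2}+\beta\,e(\tau)+\gamma\,B(\Lambda\tau,\Lambda\bar\tau)\Big).$$

**Lemma 3.4 (High noise).** *If $0<\alpha\le\beta\le1$, then $\big(\alpha,\beta,130\ln(4/\alpha)/\sqrt{\alpha\beta}\big)$ is admissible.*

### 3.3 The Learning Algorithm

Suppose first that a deterministic adversary $S$ is drawn from a known prior with finite support. Let $\mathcal F_t$ be the learner's classical record after round $t$, including its random choices and all measurement outcomes. Pad the horizon so that $T=2^{D-1}$.

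The *pretty-good measurement* (PGM) of an ensemble $\{\pi_s,\rho_s\}$ has effects $\bar\rho^{-1/2}\pi_s\rho_s\bar\rho^{-1/2}$ on the support of $\bar\rho=\sum_s\pi_s\rho_s$.

**Algorithm 1: Prediction under a known prior**

**Input:** The prior, an integer $p\ge D$, and a rule that assigns an instrument to each forecast.

In round $t$:

1. Compute $\bar\tau_t=\mathbb E[\tau_t\mid\mathcal F_{t-1}]$ and its instrument $\Lambda_t$.
2. Apply $\Lambda_t$, announce the prediction, and record the outcome and the label.
3. Store the post-measurement state at an independent uniform address $(j,k)\in\{0,\dots,D-1\}\times[4p]$.
4. For each dyadic interval $I$ that ends at $t$, of length $2^j$, and for $k=1,\dots,4p$ in turn, take the states from $I$ with address $(j,k)$. Measure them jointly with the PGM for $S$ under the current posterior.

Given $S$ and the record, the unmeasured registers are in a known product state, so step 4 is well defined. The following lemma is proved in Appendix C.

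**Lemma 3.5.** *Let $0<\delta\le1/2$ and $p=\lceil C\ln(T/\delta)\rceil$. Let $O_t$ be any block-diagonal observables determined by $\mathcal F_{t-1}$, with $\|O_t\|\le1$. With probability at least $1-\delta$,*
$$\sum_tJ(O_t;\Lambda_t\tau_t,\Lambda_t\bar\tau_t)\le Cp^8 .$$

The remaining statements are proved in Sections 4.2 and 4.3.

**Proposition 3.6.** *If $(\alpha,\beta,\gamma)$ is admissible, then every finite class satisfies*
$$R_{\mathcal C}(T,L)\le\beta L+2\alpha T+C\gamma\log^8(T|\mathcal C|).$$

**Theorem 3.7.** *For every finite class $\mathcal C$ and all $T$ and $L$,*
$$R_{\mathcal C}(T,L)\le C\,(T(L+1))^{1/4}\log^9(T|\mathcal C|).$$

An infinite class may be replaced by a $1/T$-net in operator norm, which changes the best total loss by at most one. For the $k$-junta measurements of [HS21] on $d$ qubits, such a net has logarithmic size $O(4^k\log T+k\log d)$.

**Corollary 3.8.** *If the learner receives two copies of $\rho_{y_t}$ in each round, it can achieve regret $C\sqrt{L+1}\log^8(T|\mathcal C|)$.*

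## 4. Proofs of the Main Theorems

### 4.1 Proof of Theorem 3.1

**The class.** Let $c_0=2^{-15}$. Take a power of two $r\ge2$, numbers $w,\theta>0$, and $\zeta\in\{0,1\}$ such that
$$\frac1r\le w\le\frac12,\qquad\theta^2\le n:=\frac wr,\qquad\frac{T\theta^4}{wr}\le c_0,\qquad\frac{\zeta Tw\theta^2}{r}\le c_0.\tag{2}$$
For $\xi=(i,z)\in[r]\times\{\pm1\}$, define matrices with rows indexed by $0,\dots,r$ and columns indexed by $1,\dots,r,\perp$:
$$X_\xi=\sum_{j=1}^r|j\rangle\langle j|+|0\rangle\Big(-z\theta\langle i|+\sqrt{n-\theta^2}\,\langle\perp|\Big),\qquad Y_\xi=\sqrt w\,\big(|0\rangle+\zeta z\theta|i\rangle\big)\langle\perp| .$$
Let $\tau_\xi=(X_\xi X_\xi^\dagger,Y_\xi Y_\xi^\dagger)/Z$, where $Z=r+n+w(1+\zeta\theta^2)\in[r,2r]$.

Let $G_\xi$ predict $-$ on the span of $|0\rangle+z\theta|i\rangle$ and $+$ on its complement. The first $r$ columns of $X_\xi$ lie in that complement, so
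$$Z\,\ell_{\tau_\xi}(G_\xi)\le n-\theta^2+(1-\zeta)w\theta^2\le n-\theta^2/2.\tag{3}$$

Let $q$ be the least power of two with $q\ge16rT^2/c_0^2$. Fix a map $\mathbb F_q\to[r]\times\{\pm1\}$ whose fibers have equal size. For $a=(a_1,a_2)\in\mathbb F_q^\times\times\mathbb F_q$, let $H_a(x)$ be the image of $a_1x+a_2$. For $x\in\mathbb F_q$ and uniform $a$, put
$$G^x=\sum_a|a\rangle\langle a|\otimes G_{H_a(x)},\qquad\tau^x=\mathbb E_a\,|a\rangle\langle a|\otimes\tau_{H_a(x)} .$$
The class is $\{G^x\}$. We draw $x$ uniformly and use $\tau^x$ in every round. We will show that the average regret is at least $T\theta^2/(8r)$.

**Purifying the learner.** The register $a$ is classical, so we may assume that the learner reads it. Given $t$ and $a$, the learner acts on its memory and $\mathbb C^{r+1}$ by an isometry with components $M_+,M_-$, one for each prediction. Any operation performed after the label arrives is absorbed into the next round.

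Let $E=M_-^\dagger M_-$, with blocks $E_{jk}=\langle j|E|k\rangle$ acting on the memory. Define
$$\Omega=\sum_{j=1}^rE_{jj}+(w-n)(I-E_{00})\ \ge0 .$$
Expanding $X_\xi X_\xi^\dagger$ and $Y_\xi Y_\xi^\dagger$ shows that $Z$ times the error probability is at least the expectation of
$$n+\Omega-(1+\zeta w)z\theta(E_{0i}+E_{i0}).\tag{4}$$

Purify the sample by giving the column index of $X_\xi$ or $Y_\xi$ to an environment. Write $(a,y,\hat y)$ to both the memory and the environment.

On the branch $(y,\hat y)=(+,-)$, replace $X_\xi$ by $X_\xi U_\xi$. Here $U_\xi$ is the rotation of the columns $i,\perp$ that turns row $0$ into $\sqrt n\langle\perp|$. It acts only on the environment, so it does not affect the learner. Its angle is at most $\pi/2$ and has sine $\theta/\sqrt n$ in absolute value. Hence $\|\langle i|U_\xi-\langle i|\|^2\le2\theta^2/n$.

Given $a$, one round is now an isometry $V_\xi$. Define an operator $V_0$ in the same way, using matrices that do not depend on $\xi$:

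- on the branch $(+,+)$, use $\sum_j|j\rangle\langle j|+\sqrt{n-\theta^2}|0\rangle\langle\perp|$;
- on the branch $(+,-)$, use $\sum_j|j\rangle\langle j|+\sqrt n|0\rangle\langle\perp|$;
- for the label $-$, use $\sqrt w|0\rangle\langle\perp|$.

The branches are orthogonal, so
$$Z(V_\xi-V_0)^\dagger(V_\xi-V_0)\le\theta^2(I-E_{00})+\frac{2\theta^2}{n}E_{ii}+\zeta w\theta^2 .$$
Let $\bar V=\mathbb E_\xi V_\xi$. Using $rn=w$ and $w-n\ge w/2$, we obtain
$$I-\bar V^\dagger\bar V\le\mathbb E_\xi(V_\xi-V_0)^\dagger(V_\xi-V_0)\le\frac{2\theta^2}{wr}\,\Omega+\frac{\zeta w\theta^2}{r}.\tag{5}$$

**Information grows slowly.** Let $\Psi_t^x$ be the global pure state before round $t$. Put
$$\bar\Psi_t=\mathbb E_x\Psi_t^x,\qquad\epsilon_t^2=\mathbb E_x\|\Psi_t^x-\bar\Psi_t\|^2=1-\|\bar\Psi_t\|^2,\qquad\omega_t=\mathbb E_{x,a}\langle\Psi_t^x|\Omega|\Psi_t^x\rangle .$$
Then $\epsilon_1=0$, and convexity gives $\mathbb E_a\langle\bar\Psi_t|\Omega|\bar\Psi_t\rangle\le\omega_t$.

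Given $a$, the next mean vector is $\bar V\bar\Psi_t+\sum_\xi V_\xi\chi_{a,\xi}$, where
$$\chi_{a,\xi}=\mathbb E_x\Big[\Big(\mathbb 1\{H_a(x)=\xi\}-\frac1{2r}\Big)\Psi_t^x\Big].$$
For $x\ne x'$, the pair $(a_1x+a_2,a_1x'+a_2)$ is uniform among distinct pairs. The indicators therefore have variance at most $1/(2r)$ and covariance at most $1/(2r(q-1))$ in absolute value. Since $\Psi_t^x$ does not depend on the fresh $a$, this gives $\mathbb E_a\|\chi_{a,\xi}\|^2\le1/(rq)$.

The sum over $\xi$ thus has root-mean-square norm at most $2\sqrt{r/q}$. It reduces $\|\bar\Psi_{t+1}\|^2$ by at most $4\sqrt{r/q}\le c_0/T$. Summing (5) over rounds and using (2),
$$\max_t\epsilon_t^2\le\frac{2\theta^2}{wr}\sum_t\omega_t+2c_0.\tag{6}$$

**Good prediction needs information.** Drop the index $t$, write $\Psi^x=\bar\Psi+\eta^x$, and let $(i,z)=H_a(x)$. Then
$$z\langle\Psi^x|E_{0i}|\Psi^x\rangle=z\langle\bar\Psi|E_{0i}|\bar\Psi\rangle+z\langle\bar\Psi|E_{0i}|\eta^x\rangle+z\langle\eta^x|E_{0i}|\Psi^x\rangle .$$
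For each $a$, the pair $(i,z)$ is uniform, so the first term averages to zero. From $E^2\le E$ we get
$$\frac1r\sum_{i=1}^rE_{0i}E_{i0}\le\frac{E_{00}-E_{00}^2}{r}\le\frac{I-E_{00}}r\le2\Omega,\qquad E_{i0}E_{0i}\le E_{ii}\le\Omega .$$
By Cauchy–Schwarz, the other two terms average to at most $(1+\sqrt2)\epsilon_t\sqrt{\omega_t}$ in absolute value. By (3) and (4), $Z$ times the regret in round $t$ is therefore at least
$$\frac{\theta^2}2+\omega_t-8\theta\epsilon_t\sqrt{\omega_t}\ \ge\ \frac{\theta^2}2+\frac{\omega_t}2-32\theta^2\epsilon_t^2 .$$
If $\sum_t\omega_t\ge64T\theta^2$, the sum over $t$ is at least $T\theta^2/2$, because $\epsilon_t\le1$. Otherwise (6) gives $\epsilon_t^2\le130c_0<1/128$, and the sum is at least $T\theta^2/4$. In both cases the regret is at least $T\theta^2/(8r)$.

**Choosing the parameters.**

1. For $L<1$, take $(T/c_0)^{1/4}\le r<2(T/c_0)^{1/4}$, $w=\theta=1/r$ and $\zeta=1$. By (3), the target concept has zero loss.
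2. For $1\le L\le c_0T^{1/3}/16$, take $\theta=(L/T)^{1/4}$, $(TL)^{1/4}\le r\sqrt{c_0}<2(TL)^{1/4}$, $w=r\theta^2$ and $\zeta=0$. The target has total loss at most $T\theta^4=L$.
3. For $T^{1/3}\le L\le T$, take $\sqrt{T/L}<r\le2\sqrt{T/L}$, $w=1/2$, $\theta^4=c_0r/(2T)$ and $\zeta=0$. The target has total loss at most $T/(2r^2)\le L$.

In each case (2) holds and $T\theta^2/r=\Omega((T(L+1))^{1/4})$. For any remaining $L$, use the largest budget in case 2, or case 1 if that range is empty. This changes $L+1$ by at most a constant factor. Finally, $r=O(T^{1/3})$, so $|\mathcal C|=q=O(T^3)$ and $O(\log T)$ qubits suffice. ■

### 4.2 Proof of Proposition 3.6

**Choosing the instrument.** Fix $\bar\tau$. We claim that there are an instrument $\Lambda$ and block-diagonal observables $O_G$, with $\|O_G\|\le1$, such that for all $\tau$ and all $G\in\mathcal C$,
$$\ell_\tau(\Lambda)-(1+\beta)\ell_\tau(G)-4\gamma J(O_G;\Lambda\tau,\Lambda\bar\tau)\le2\alpha.\tag{7}$$

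Let an opponent choose a distribution $\nu$ on $\mathcal C$ and labeled states $\tau_G$. The payoff is the $\nu$-average of the left side at $(G,\tau_G)$. It is linear in $(\nu_G\tau_G)_G$, which ranges over a compact convex set. The payoff functions available to the learner form a convex set, because a random choice of $(\Lambda,(O_G))$ can be recorded in the outcome.

Against a fixed opponent, the learner achieves payoff at most $\alpha$. This follows from admissibility, Proposition 2.1(d), and $e(\tau_G)\le\ell_{\tau_G}(G)$. The minimax theorem now gives (7).

**A known prior.** Run Algorithm 1 with these instruments and $\delta=1/(T|\mathcal C|)$. Apply Lemma 3.5 to the observables of each $G$. Except with probability $1/T$, all $|\mathcal C|$ sums of $J$ are at most $C\log^8(T|\mathcal C|)$. They never exceed $2T$. Summing (7) for the best concept and taking expectations gives the claimed bound on average over the prior.

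**Removing the prior.** A deterministic adversary is a finite list of labeled states, one for each history. Changing each state by at most $\eta$ in trace norm changes the regret of every learner by $O(T^2\eta)$.

Choose a finite $\eta$-net among the adversaries that obey the budget. The vectors of regrets against this net form a convex set, and we have bounded the best average regret for every prior. By minimax, one learner attains the same bound, up to $\eta$, on the whole net. Letting $\eta\to0$ completes the proof. ■

### 4.3 Proofs of Theorem 3.7 and Corollary 3.8

We may assume $1\le L\le T$. Put
$$\gamma=(TL)^{1/4},\qquad\alpha=\gamma/T,\qquad\beta=\gamma/L .$$
Then $\alpha\beta\gamma^2=1$ and $\alpha\le\beta\le\gamma$. Use Lemma 3.3 if $\beta\ge1$, and Lemma 3.4 otherwise. In either case $(C\alpha,C\beta,C\gamma\log T)$ is admissible. Proposition 3.6 gives Theorem 3.7. ■

With two copies, apply the Helstrom measurement $H$ of $\bar\tau$ to one copy and store the other. Proposition 2.1(b) and (1) give $\sqrt{\ell_\tau(H)}\le\sqrt{e(\tau)}+2\sqrt{B(\tau,\bar\tau)}$. Hence, for $\beta\le1$,
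$$\ell_\tau(H)\le(1+\beta)e(\tau)+(8/\beta)B(\tau,\bar\tau).$$
Section 4.2 and Appendix C apply with the spare copy and its label in the role of $\Lambda\tau$. Taking $\alpha=1/T$ and $\beta=(L+1)^{-1/2}$ proves Corollary 3.8. ■

## Appendices

### A. Proof of Lemma 3.3

Write $\bar e=e(\bar\tau)\le1/2$ and $B=B(\Lambda\tau,\Lambda\bar\tau)$. By (1), it suffices to bound $\ell_{\bar\tau}(\Lambda)$. If $\bar e\le1/(\beta\gamma^2)$, use the Helstrom measurement of $\bar\tau$. Otherwise we construct $\Lambda$ such that
$$\ell_{\bar\tau}(\Lambda)\le5\bar e\qquad\text{and}\qquad\bar e\le C(\beta e(\tau)+\gamma B)\quad\text{for all }\tau.\tag{8}$$

Let $X,Y$ be amplitudes of $\bar A_+,\bar A_-$. Let $P,Q$ be the Helstrom projections for $+$ and $-$, so that $\bar e=\|QX\|_2^2+\|PY\|_2^2$. For a matrix $W$, put $V=\|XW\|_2^2+\|YW^\dagger\|_2^2$. Then
$$\operatorname{Re}\langle W,X^\dagger Y\rangle=\operatorname{Re}\langle XW,PY\rangle+\operatorname{Re}\langle QX,YW^\dagger\rangle\le\sqrt{V\bar e}.\tag{9}$$
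The same inequality holds for the amplitudes of any labeled state.

Set $\lambda=\beta\sqrt\gamma\ge1$ and $\vartheta=\gamma/\beta\ge1$. Our assumption on $\bar e$ reads $\lambda^{-2}<\vartheta\bar e$. Choose $W$ to maximize $\operatorname{Re}\langle W,X^\dagger Y\rangle-V/2$ subject to $\|W\|\le1/\lambda$. The gradient of this objective is
$$R=X^\dagger Y-X^\dagger XW-WY^\dagger Y,$$
and optimality gives $\operatorname{Re}\langle W,R\rangle=\|R\|_1/\lambda$. Consequently
$$s:=\operatorname{Re}\langle W,X^\dagger Y\rangle=V+\|R\|_1/\lambda .$$
By (9), $V\le s\le\bar e$. Let $c_1=1/256$.

**Case 1: $s\ge c_1\bar e/\beta$.** We soften the Helstrom measurement in the directions selected by $W$.

Let $N=QXW$. Since $N^\dagger Y=W^\dagger R+W^\dagger X^\dagger XW+W^\dagger WY^\dagger Y-(XW)^\dagger PY$,
$$\|N^\dagger Y\|_1\le s+\sqrt s/\lambda+\sqrt{s\bar e}\le3\sqrt{\vartheta s\bar e}=:\Phi .$$
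Put $\Theta=(\Phi/\bar e)(|Y^\dagger N|+\eta I)$, with $\eta>0$ so small that $\operatorname{tr}\Theta\le10\vartheta s$. On the range of $Q$, define
$$q_1=N\Theta^{-1}N^\dagger+\bar eQ,\qquad q=(q_1^{-1}+2Q)^{-1}.$$
We have $\operatorname{tr}(\Theta^{-1}|Y^\dagger N|^2)\le\bar e$. Also $N^\dagger q_1^{-1}N\le\Theta$, because $\|q_1^{-1/2}N\Theta^{-1/2}\|\le1$. Therefore
$$\frac{\bar e}2Q\le q\le\frac12Q,\qquad\operatorname{tr}q\bar A_-\le2\bar e,\qquad\operatorname{tr}N^\dagger q^{-1}N\le10\vartheta s+2\|N\|_2^2 .$$
Construct $q'$ on the range of $P$ by exchanging $(X,Y,W,P,Q)$ with $(Y,X,W^\dagger,Q,P)$.

Let $\Lambda$ have the positive Kraus operators given by
$$K_+^2=P-q'+q,\qquad K_-^2=Q-q+q' .$$
Then $\ell_{\bar\tau}(\Lambda)\le5\bar e$, $K_\pm^2\ge\bar e/2$ and $K_+^2K_-^2\ge\bar e/4$. Moreover,
$$\|K_+^{-1}XW\|_2^2+\|K_-^{-1}YW^\dagger\|_2^2\le2V+20\vartheta s\le22\vartheta s.\tag{10}$$

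Fix $\tau$, and apply Proposition 2.1(a) to the two blocks in which the prediction is wrong. This gives amplitudes $X_1=X+\delta_X$ and $Y_1=Y+\delta_Y$ of $\tau$ with $\|K_-\delta_X\|_2^2+\|K_+\delta_Y\|_2^2\le B$. Expand
$$\langle W,X^\dagger Y\rangle=\langle W,X_1^\dagger Y_1\rangle-\langle XW,\delta_Y\rangle-\langle\delta_X,YW^\dagger\rangle-\langle W,\delta_X^\dagger\delta_Y\rangle .$$

- We have $\|\delta_XW\|_2^2+\|\delta_YW^\dagger\|_2^2\le2B/(\lambda^2\bar e)\le2\vartheta B$. By (9) for $\tau$, the first term has real part at most $\sqrt{e(\tau)}(\sqrt s+\sqrt{2\vartheta B})$.
- By (10), the two middle terms total at most $\sqrt{22\vartheta sB}$ in absolute value.
- The last term is at most $\lambda^{-1}\|(K_+K_-)^{-1}\|B/2\le\vartheta B$ in absolute value.

With $m=e(\tau)+\vartheta B$, these bounds give $s\le\sqrt{23sm}+2m$, and hence $s\le30m$. Thus $\bar e\le\beta s/c_1\le C(\beta e(\tau)+\gamma B)$, which proves (8).

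**Case 2: $s<c_1\bar e/\beta$.** We occasionally use a test that is biased toward one label.

Let $X'=X-YW^\dagger$ and $Y'=Y-XW$. Then $X'^\dagger Y'=R+(YW^\dagger)^\dagger XW$, so
$$\|X'^\dagger Y'\|_1\le\|R\|_1+V/2\le\lambda s\le c_1\sqrt\gamma\,\bar e .$$
Apply Proposition 2.1(e) to $X'$ and $Y'/\sqrt\gamma$. Since $V\le c_1\bar e$, the resulting projection satisfies
$$\|(I-\Pi)X\|_2^2\le4c_1\bar e,\qquad\|\Pi Y\|_2^2\le4c_1\gamma\bar e .$$
Let $\Lambda_1$ measure $\{\Pi,I-\Pi\}$ and predict $+$ on $\Pi$. Write $B_1=B(\Lambda_1\tau,\Lambda_1\bar\tau)$, and let $B',B''$ be the contributions of the outcomes $\Pi,I-\Pi$ with label $+$.

Choose an amplitude $X_1$ of $A_+$ with $\|\Pi(X_1-X)\|_2^2=B'$. By Proposition 2.1(b), $\|(I-\Pi)X_1\|_2\le\|(I-\Pi)X\|_2+\sqrt{B''}$. Hence
$$B(A_+,\bar A_+)\le B'+\big(4\sqrt{c_1\bar e}+\sqrt{B''}\big)^2\le2B_1+32c_1\bar e .$$
Define $\Lambda_2$ and $B_2$ symmetrically for the label $-$.

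Let $\Lambda$ use each of $\Lambda_1,\Lambda_2$ with probability $1/(2\gamma)$, and the Helstrom measurement otherwise. Then $\ell_{\bar\tau}(\Lambda)\le2\bar e$ and $B_1+B_2\le2\gamma B$. By (1),
$$\bar e\le2e(\tau)+2B(\tau,\bar\tau)\le2e(\tau)+8\gamma B+\bar e/2,$$
which proves (8). ■

### B. Proof of Lemma 3.4

Let $G_\tau$ be a Helstrom measurement of $\tau$. Put $\kappa=\alpha/2$, $\mu=(\beta/\alpha)^{1/4}\ge1$ and $l=\ln(4/\alpha)\ge1$. Define
$$h=(1-\kappa)\,\mathbb EG_\tau,\qquad\delta=(1-\kappa)G_\tau-h,\qquad K_\pm=\sqrt{(I\pm h)/2}.$$
Let $\Lambda=\{K_+,K_-\}$. We have $\mathbb E\delta=0$ and $\mathbb E\delta^2\le I-h^2$. We now recover $\delta$ from the output of $\Lambda$.

Let $P=\mathbb 1\{h\ge0\}$ and $Q=I-P$. Write $K_+=M(P+\varrho Q)$ and $K_-=M(\varrho P+Q)$, where $M$ and $\varrho$ are functions of $h$. They satisfy $2^{-1/2}\le M\le1$ and $\varrho_0:=\sqrt{\kappa/2}\le\varrho\le1$. The operator $\delta'=M^{-1}\delta M^{-1}$ has $\|\delta'\|\le4$ and $\mathbb E\delta'^2\le8\varrho^2$.

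The operator
$$Z=\int_0^\infty e^{-u\mu\varrho}\,P\delta'Q\,e^{-u\varrho}\,du$$
solves $\mu\varrho Z+Z\varrho=P\delta'Q$. Put
$$O_+=P\delta'P+Z+Z^\dagger,\qquad O_-=Q\delta'Q+\mu(Z+Z^\dagger).$$
Then $K_+O_+K_++K_-O_-K_-=\delta$, and $\|O_\pm\|\le4+4/\varrho_0\le12/\sqrt\kappa$.

Apply the operator Cauchy–Schwarz inequality with weight $w(u)=(1+u)(1+\varrho_0u)$. Since $\int_0^\infty du/w\le l$ and $\int_0^\infty w\varrho^2e^{-2u\varrho}du\le5/4$, we get $\mathbb EZ^\dagger Z\le10lQ$. Rescaling $u$ gives $\mu^2\,\mathbb EZZ^\dagger\le10lP$. Therefore
$$\mathbb EO_+^2\le20l(\varrho^2P+Q+\mu^{-2}I),\qquad\mathbb EO_-^2\le36l\mu^2I .$$
Note also that $K_+(\varrho^2P+Q)K_+\le K_-^2$.

Use $O_\pm$ on the blocks with label $+$. On the blocks with label $-$, use the same construction for $(-h,-\delta)$, with the outcomes exchanged. The resulting observable $O$ satisfies $\operatorname{tr}(O\,\Lambda\tau')=\operatorname{tr}\delta(A'_+-A'_-)$ for every $\tau'$, and
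$$\mathbb E\operatorname{tr}(O\,\Lambda\bar\tau)=0,\qquad\mathbb E\operatorname{tr}(O^2\Lambda\bar\tau)\le56l\big(\mu^2\ell_{\bar\tau}(\Lambda)+\mu^{-2}\big).$$

Now $\ell_\tau(\Lambda)-e(\tau)\le\kappa/2+\frac12\operatorname{tr}(O\,\Lambda\tau)$. Apply Proposition 2.1(c) with $g=112l/\sqrt{\alpha\beta}$, and bound $\ell_{\bar\tau}(\Lambda)$ by (1) with the two states exchanged. This gives
$$\Big(1-\frac\beta2\Big)\mathbb E\ell_\tau(\Lambda)\le\mathbb Ee(\tau)+\frac\alpha2+\frac{65l}{\sqrt{\alpha\beta}}\,\mathbb EB(\Lambda\tau,\Lambda\bar\tau).$$
The lemma follows from $(1-\beta/2)^{-1}\le1+\beta\le2$. ■

### C. Proof of Lemma 3.5

We use the following known property of the PGM ([MLW25]; see also [JHL26, Theorem 2.4]). Let $S'$ be the PGM outcome for a finite ensemble indexed by $S$. For every real function $f$, and every estimate $\hat f$ obtained by any measurement of the same state,
$$\mathbb E(f(S)-f(S'))^2\le2\,\mathbb E(f(S)-\hat f)^2.\tag{11}$$
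Summing (11) over indicators gives a bound from [BK02]: for any partition of the values of $S$, the PGM misidentifies the cell at most twice as often as any other measurement.

**Lemma C.1.** *Consider $m$ consecutive PGMs in Algorithm 1. Let $f$ depend on $S$ and the record before them, and let $\eta>0$ depend only on that record. Suppose that each of these PGMs could be replaced by a measurement giving $\hat f$ with $\mathbb P\{|\hat f-f|>\eta\}\le\pi$. Then some function $\tilde f$ of the final record satisfies*
$$\mathbb P\{|f-\tilde f|>5m\eta\}\le2^{-m}+4\pi .$$

**Proof.** Start with $c_0=0$. Given an estimate $c_k$ after $k$ measurements, let $q_k=\mathbb P\{|f-c_k|>5k\eta\}$. Cut the real line at the points $c_k\pm\eta(5k+1+\xi+4j)$ for $j\ge0$, where $\xi$ is uniform in $[0,4]$.

Suppose $|\hat f-f|\le\eta$. A cut can separate $f$ from $\hat f$ only if $|f-c_k|>5k\eta$, and then it does so with probability at most $1/4$. For some fixed $\xi$, the estimate $\hat f$ therefore misidentifies the cell with probability at most $\pi+q_k/4$.

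Let $c_{k+1}$ be the midpoint of the cell selected by the next PGM. Every cell has radius at most $5(k+1)\eta$, so $q_{k+1}\le2\pi+q_k/2$. Iterating proves the lemma. ■

To prove Lemma 3.5, let $\sigma_t=\Lambda_t\tau_t$ and define
$$f_t=\operatorname{tr}O_t\sigma_t,\qquad u_t=\operatorname{tr}O_t^2\sigma_t,\qquad v_t=\mathbb E[u_t\mid\mathcal F_{t-1}].$$
For a dyadic interval $I$, write $f_I,u_I,v_I$ for the sums over $I$. Let $\mathcal F_{I-}$ and $\mathcal F_{I+}$ be the records before and after $I$, and put $\varepsilon_I=f_I-\mathbb E[f_I\mid\mathcal F_{I+}]$. Set
$$m=2p,\qquad N=2mD,\qquad\vartheta=\frac1{160mD},\qquad c=\frac{Np}{\vartheta^2},\qquad b=\frac c{4D}+2 .$$
Here $N$ is the number of addresses.

**One interval.** Fix one of the $2m$ PGMs for $I$. In its place, we could measure $O_t$ on each of its registers and obtain outcomes $o_t$. Put $\hat f=N\sum o_t$ and $\hat u=N\sum o_t^2$.

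These registers have been untouched since they were stored. We may therefore regard the $o_t$ as measured on arrival and hidden from the learner. Given $S$, the difference $\hat f-f_I$ is then a sum of martingale increments bounded by $2N$, with conditional variances at most $Nu_t$. The same holds for $\hat u-u_I$. By (11),
$$\mathbb E[\varepsilon_I^2\mid\mathcal F_{I-}]\le2N\,\mathbb E[v_I\mid\mathcal F_{I-}].\tag{12}$$

Next use $e^x\le1+x+x^2$ for $x\le1$, applied to the increments multiplied by $\pm\vartheta/N$. Each of $|\hat f-f_I|$ and $|\hat u-u_I|$ exceeds $\vartheta(u_I+c)$ with probability at most $2e^{-p}$.

Apply Lemma C.1 to $\ln(u_I+c)$ and the first $m$ PGMs, with $\eta=2\vartheta$. We obtain a function $g$ of the record that is within a factor of two of $u_I+c$, except with probability $9e^{-p}$.

Apply it again to $f_I$ and the other $m$ PGMs, with $\eta=2\vartheta g$. We obtain $\tilde f\in[-T,T]$ with $|f_I-\tilde f|\le10m\vartheta g$, except with probability $45e^{-p}$. By Markov's inequality, this failure has conditional probability at most $1/T$ given $\mathcal F_{I+}$, except with probability $45Te^{-p}$. The posterior mean is then within $10m\vartheta g+2$ of $\tilde f$. Hence, except with probability $CTe^{-p}$,
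$$|\varepsilon_I|\le\frac{u_I}{4D}+b.\tag{13}$$

**Summing over scales.** Assume for now that $\sum_tv_t\le V$ always holds, for a fixed $V>0$.

For a singleton, let $d_{\{t\}}=\mathbb E[f_t\mid\mathcal F_t]-\mathbb E[f_t\mid\mathcal F_{t-1}]$. For an interval with left and right halves $I',I''$, let
$$d_I=\varepsilon_{I'}+\varepsilon_{I''}-\varepsilon_I=\mathbb E[\varepsilon_{I'}\mid\mathcal F_{I+}].$$
Telescoping gives
$$\sum_t\big(f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]\big)=\varepsilon_{[T]}+\sum_Id_I.\tag{14}$$

At each fixed scale, the $d_I$ are martingale differences. They satisfy $\mathbb E[d_I^2\mid\mathcal F_{I-}]\le2N\,\mathbb E[v_I\mid\mathcal F_{I-}]$, by (12) or, for singletons, by $f_t^2\le u_t$. Two exponential supermartingale bounds hold at this scale, each except with probability $e^{-p}$.

First, applying $e^{-x}\le1-x/2$ to $x=v_I/V\in[0,1]$ gives
$$\sum_I\mathbb E[v_I\mid\mathcal F_{I-}]\le4pV .$$
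Second, applying $e^x\le1+x+x^2$ to $x=\min(d_I,3b)/(3b)$, which has nonpositive conditional mean, gives
$$\sum_I\min(d_I,3b)\le3bp+\frac{8NpV}{3b}\le3bp+\frac V{2D}.$$

When (13) holds for all intervals, $d_I\le\min(d_I,3b)+u_I/(2D)$. Summing over the $D$ scales, (14) is at most
$$u_{[T]}+V/2+4bpD .$$

**Removing the variance bound.** For each $V\in\{1,2,4,\dots,T\}$, apply this argument to the observables $O_t\mathbb 1\{\sum_{s\le t}v_s\le V\}$, which are determined by $\mathcal F_{t-1}$. The total failure probability is at most $CT^3e^{-p}\le\delta$.

For the least such $V$ with $V\ge v_{[T]}$, the observables are unchanged and $V/2\le v_{[T]}+1$. The sum in Lemma 3.5 equals the left side of (14) minus $u_{[T]}+v_{[T]}$. It is therefore at most $4bpD+1=O(p^8)$. ■
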